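\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{Theorem}{Theorem}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Col}{\mathcal{C}}
\newcommand{\Coint}{\bar{\mathfrak{S}}^{m,k}_{r,0}}
\newcommand{\Red}{\mathfrak{S}^{m,k}_{r}}

\title{A Short Proof of the Factorization Linking Reduced Rank and Co-integrated Vector Autoregression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Roy and McElroy (2021) proved that a co-integrated Vector Autoregression (VAR) polynomial splits uniquely into a causal reduced rank polynomial and a difference operator, and that each causal reduced rank polynomial arises from exactly one such splitting. This paper gives a short, self-contained proof. In monic form the two halves of the theorem become one statement: a regular root is moved from one to zero, or from zero to one. Existence, uniqueness, regularity and the multiplicities of the remaining roots are all read from a single formula, which is an instance of a known eigenvalue shift. The argument needs only the factor theorem for scalar polynomials and the product rule for determinants.
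\end{abstract}

\noindent Keywords: Co-integration; Eigenvalue shift; Matrix polynomial.

\section{Introduction}

Following Engle and Granger (1987) and Johansen (1991), VAR models with both unit and stable roots have become a standard description of series that trend together. Unrestricted estimates of such a model need not have the assumed root structure, so one would like to remove the unit roots exactly and parameterize what remains.

A natural device is the operator $I_m-UB$, where $B$ is the backshift and $U$ is a projection. It differences the series only in the directions selected by $U$; see G\'omez (2016) for its use in co-integrated models. The main theorem of Roy and McElroy (2021, Theorem~1) shows that dividing by this operator is a bijection from VAR polynomials with $r$ unit roots and no zero roots onto causal VAR polynomials with $r$ zero roots. Their proof uses one set of coefficient formulas to construct the causal factor and another to recover the original polynomial. It finds two null spaces by separate contradiction arguments, proves uniqueness in a further step, and compares roots by transporting eigenvectors between two companion matrices.

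The algebra behind a shorter proof is available in other fields. Brauer (1952) showed how to change one eigenvalue of a matrix while keeping the others. Bini and Meini (2015, Theorems~2.2 and~3.2) did the same for matrix polynomials, and theirs is the closest earlier work. The multiplier used below, the fact that it yields a polynomial of the same degree, and the resulting determinant identity are special cases of their results, which they derive by expanding the product in coefficients. Those results do not address uniqueness, or the regularity of the new root. Factors built from a projection also appear in Howland (1971) and Gesztesy et al.\ (2015), and Seo (2025) applies them to unit root autoregressions.

What is added here is the observation that both halves of the factorization theorem are the same shift, and that looking at the shift at the old root and at the new root supplies uniqueness and regularity. None of the results just cited is assumed. The paper has two aims:
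\begin{enumerate}
\item To prove both halves of the theorem by one argument, with no coefficient recursions and no transport of eigenvectors.
\item To obtain from that argument all left and right factorizations, and an explicit linear bijection between them.
\end{enumerate}

\section{Co-integrated VAR(1) Processes}

The first order case is not needed later, but it displays the symmetry on which the proof rests. Suppose the $m\times m$ matrix $\Phi$ has the eigenvalue one with algebraic and geometric multiplicity $r$, and that its other eigenvalues satisfy $0<|\lambda|<1$. Take an orthonormal basis whose first $r$ vectors are fixed by $\Phi$. In this basis $\Phi$ has the form below, and we set
\[
\Phi=\begin{pmatrix} I_r & F\\ 0&\Lambda\end{pmatrix},\qquad
\Upsilon=\begin{pmatrix} 0 & F\\ 0&\Lambda\end{pmatrix},\qquad
U=\begin{pmatrix} I_r & 0\\ 0&0\end{pmatrix}.
\]
Then $I_m-\Phi z=(I_m-\Upsilon z)(I_m-Uz)$. Passing from $\Phi$ to $\Upsilon$, or back, replaces a diagonal block $aI_r$ by $bI_r$, where $\{a,b\}=\{0,1\}$. Since neither $a$ nor $b$ is an eigenvalue of $\Lambda$, the two directions behave in exactly the same way.

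\section{The Co-integrated VAR($k$)}

\subsection{Factorization}

Fix $k\ge1$ and $0\le r<m$. Coefficient matrices are real and $m\times m$, a prime denotes transposition, and $\N$ and $\Col$ denote null space and column space. For a matrix polynomial $A(z)$ of degree at most $k$, put $\tilde A(z)=z^kA(1/z)$. The map $A\mapsto\tilde A$ is an involution on these polynomials, and $A(0)=I_m$ exactly when $\tilde A$ is monic of degree $k$.

The {\it roots} of $A(z)=I_m-A_1z-\cdots-A_kz^k$ are the $mk$ zeros of $\det\tilde A(z)$. A root $\lambda$ is {\it stable} if $|\lambda|<1$. It is {\it regular} if its multiplicity equals $\dim\N(\tilde A(\lambda))$; the Appendix recalls why this agrees with the definition by the companion matrix.

For $a\in\{0,1\}$, let $\mathcal P_a$ be the set of monic matrix polynomials $P$ of degree $k$ such that
\begin{equation}
\dim\N(P(a))=r,\qquad \det P(z)=(z-a)^r q(z),
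\label{eq:class}
\end{equation}
where $q$ is a polynomial with all its zeros in $0<|z|<1$. The two classes of Roy and McElroy (2021) are
\[
\Coint=\{\Phi:\tilde\Phi\in\mathcal P_1\},\qquad
\Red=\{\Upsilon:\tilde\Upsilon\in\mathcal P_0\}.
\]
The first has $r$ regular unit roots and the second has $r$ regular zero roots; in both, all other roots are stable and nonzero. With $\Delta_U(z)=I_m-Uz$, the factorization of interest is
\begin{equation}
\Phi(z)=\Upsilon(z)\,\Delta_U(z).
\label{eq:fact}
\end{equation}

\begin{Theorem}[Roy and McElroy, 2021]
\label{thm:main}
Consider \eqref{eq:fact} with $\Phi$ and $\Upsilon$ matrix polynomials of degree at most $k$, and $U$ symmetric and idempotent of rank $r$.
\begin{enumerate}
\item[(i)] For each $\Phi\in\Coint$ there is exactly one solution $(\Upsilon,U)$, and it has $\Upsilon\in\Red$.
\item[(ii)] For each $\Upsilon\in\Red$ there is exactly one solution $(\Phi,U)$, and it has $\Phi\in\Coint$.
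\end{enumerate}
In both cases $\Col(U)=\N(\Phi(1))=\N(\Upsilon_k)$, and the $mk-r$ stable roots of $\Phi$ are the nonzero roots of $\Upsilon$, with the same multiplicities.
\end{Theorem}

Symmetry of $U$ serves only to select one idempotent with a given column space. Let $\mathcal F_L(\Phi)$ be the set of pairs $(\Upsilon,U)$ that satisfy \eqref{eq:fact} with $\Upsilon\in\Red$ and $U$ any idempotent of rank $r$. Define $\mathcal F_R(\Phi)$ in the same way from $\Phi(z)=\Delta_U(z)\Upsilon(z)$. The next result is an explicit form of Theorem~2 of Roy and McElroy (2021).

\begin{Theorem}
\label{thm:lr}
Let $\Phi\in\Coint$. A pair in $\mathcal F_L(\Phi)$ or $\mathcal F_R(\Phi)$ is determined by $U$. The idempotents that occur are exactly those with $\Col(U)=\N(\Phi(1))$ and those with $\Col(U')=\N(\Phi(1)')$, respectively. Any orthogonal matrix $O$ that carries $\N(\Phi(1))$ onto $\N(\Phi(1)')$ gives a bijection from $\mathcal F_L(\Phi)$ to $\mathcal F_R(\Phi)$ through the linear map $U\mapsto OU'O'$.
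\end{Theorem}

\subsection{Parameterization}

By Theorem~\ref{thm:main}, a parameterization of $\Red$ is also one of $\Coint$: take $U$ to be the orthogonal projection onto $\N(\Upsilon_k)$ and form the product \eqref{eq:fact}. For the first simulation design of Roy and McElroy (2021),
\[
\Upsilon_1=\begin{pmatrix}0.2&0.1\\0.1&0.2\end{pmatrix},\quad
\Upsilon_2=\begin{pmatrix}0.25&0.25\\0.25&0.25\end{pmatrix},\quad
U=\begin{pmatrix}0.5&-0.5\\-0.5&0.5\end{pmatrix},
\]
and the product has coefficients
\[
\Phi_1=\begin{pmatrix}0.7&-0.4\\-0.4&0.7\end{pmatrix},\qquad
\Phi_2=\begin{pmatrix}0.2&0.3\\0.3&0.2\end{pmatrix}.
\]
Here $\det\tilde\Upsilon(z)=z\,q(z)$ and $\det\tilde\Phi(z)=(z-1)\,q(z)$, with the common factor $q(z)=(z-0.1)(z^2-0.3z-0.5)$.

\section{Discussion}

The whole proof is carried by formula \eqref{eq:shift} of the Appendix. Its behavior at the old root replaces both sets of coefficient formulas and both uniqueness arguments of the original proof. Its value at the new root gives $\Upsilon_k=\Phi_k(I_m-U)$ in one direction and $\Phi(1)=\Upsilon(1)(I_m-U)$ in the other. These are the relations behind the two null space arguments of Roy and McElroy, who obtain them separately from the coefficients. Its determinant replaces the eigenvector calculation. The determinant also counts algebraic multiplicities, which eigenvectors alone do not do when a stable root is not regular.

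Stability plays no part beyond ensuring that $q$ does not vanish at the old or the new root. The same proof therefore treats $r$ regular roots at $-1$, with $I_m+Uz$ in place of $I_m-Uz$. Real factorizations for complex seasonal roots are not considered here.

\section*{References}

\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Bini, D. A. and Meini, B. (2015). Generalization of the Brauer theorem to matrix polynomials and matrix Laurent series. arXiv:1512.07118.
\item Brauer, A. (1952). Limits for the characteristic roots of a matrix. IV. {\it Duke Mathematical Journal} 19, 75--91.
\item Engle, R. F. and Granger, C. W. J. (1987). Co-integration and error correction: representation, estimation, and testing. {\it Econometrica} 55, 251--276.
\item Gesztesy, F., Holden, H. and Nichols, R. (2015). On factorizations of analytic operator-valued functions and eigenvalue multiplicity questions. {\it Integral Equations and Operator Theory} 82, 61--94. arXiv:1405.4910.
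\item Gohberg, I., Lancaster, P. and Rodman, L. (1982). {\it Matrix Polynomials}. Academic Press.
\item G\'omez, V. (2016). {\it Multivariate Time Series with Linear State Space Structure}. Springer.
\item Howland, J. S. (1971). Simple poles of operator-valued functions. {\it Journal of Mathematical Analysis and Applications} 36, 12--21.
\item Johansen, S. (1991). Estimation and hypothesis testing of cointegration vectors in Gaussian vector autoregressive models. {\it Econometrica} 59, 1551--1580.
\item Roy, A. and McElroy, T. S. (2021). Constrained parameterization of reduced rank and co-integrated vector autoregression. arXiv:2104.02698.
\item Seo, W.-K. (2025). Inversion of an analytic operator function through Fredholm quotients and its application. arXiv:2510.01705.
\end{list}

\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}

\section*{Appendix: Proofs and additional remarks}

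Two remarks match the statement above with that of Roy and McElroy (2021). Neither is used in the proofs.

First, they call a root regular when its algebraic and geometric multiplicities as an eigenvalue of the companion matrix $C_A$ agree. The algebraic multiplicity is the multiplicity used here, by the standard identity $\det(zI_{mk}-C_A)=\det\tilde A(z)$ (Gohberg et al., 1982, Chapter~1). The geometric multiplicity is $\dim\N(\tilde A(\lambda))$, because the block rows of $C_Av=\lambda v$ say that $v=(\lambda^{k-1}x',\ldots,\lambda x',x')'$ with $\tilde A(\lambda)x=0$. Their condition $A_k\neq0$ is automatic in both classes, since $A_k=0$ would give at least $m>r$ zero roots.

Second, their statement prints the number of common roots as $m-r$, which is the value of $mk-r$ at $k=1$. Also, their notation for $\Red$, read literally, permits unit roots, whereas their text and proof take $\Upsilon$ to be causal, as we do. Part~(i) covers either reading. Part~(ii) requires causality, since a unit root of $\Upsilon$ would give $\Phi$ more than $r$ unit roots.

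\bigskip

\noindent{\bf Proof of Theorem \ref{thm:main}.}
For an idempotent $U$ of rank $r$, put $E(t)=I_m-U+tU$. In a basis that diagonalizes $U$ this is $\mathrm{diag}(tI_r,I_{m-r})$, so $\det E(t)=t^r$ and $E(t)^{-1}=E(1/t)$. Since $\Delta_U(1/z)=E((z-1)/z)$, equation \eqref{eq:fact} is equivalent to each of the rational identities
\[
\tilde\Phi(z)=\tilde\Upsilon(z)\,E\Big(\frac{z-1}{z}\Big),\qquad
\tilde\Upsilon(z)=\tilde\Phi(z)\,E\Big(\frac{z}{z-1}\Big).
\]
Set $(P,Q,a,b)=(\tilde\Phi,\tilde\Upsilon,1,0)$ for (i), and $(P,Q,a,b)=(\tilde\Upsilon,\tilde\Phi,0,1)$ for (ii). In either case $P\in\mathcal P_a$ is given, and the equation to be solved for $U$ and the polynomial $Q$ is
\begin{equation}
Q(z)=P(z)\,E\Big(\frac{z-b}{z-a}\Big)=P(z)+(a-b)\,\frac{P(z)\,U}{z-a}.
\label{eq:shift}
\end{equation}

{\it At $z=a$.} By the factor theorem, applied to each entry, the right side is a polynomial if and only if $P(a)U=0$. As $\Col(U)$ and $\N(P(a))$ both have dimension $r$, this means $\Col(U)=\N(P(a))$. Exactly one symmetric idempotent has this column space, so there is exactly one solution $(Q,U)$. The last term of \eqref{eq:shift} then has degree less than $k$, so $Q$ is monic of degree $k$.

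{\it Determinants.} From \eqref{eq:class} and \eqref{eq:shift}, $\det Q(z)=(z-b)^rq(z)$, with the same $q$ as for $P$.

{\it At $z=b$.} Equation \eqref{eq:shift} gives $Q(b)=P(b)(I_m-U)$, and $\det P(b)=(b-a)^rq(b)\ne0$. Hence $\N(Q(b))=\N(I_m-U)=\Col(U)$, which has dimension $r$.

Thus $Q\in\mathcal P_b$, which proves (i) and (ii). The stable roots of $\Phi$ and the nonzero roots of $\Upsilon$ are both the $mk-r$ zeros of $q$. The null spaces are as stated because $\tilde\Phi(1)=\Phi(1)$ and $\tilde\Upsilon(0)=-\Upsilon_k$. $\quad\Box$

\bigskip

\noindent{\bf Proof of Theorem \ref{thm:lr}.}
The preceding proof shows that, for any idempotent $U$ of rank $r$, equation \eqref{eq:fact} has a solution $\Upsilon\in\Red$ if and only if $\Col(U)=\N(\Phi(1))$, and that $U$ determines it. This describes $\mathcal F_L(\Phi)$. Transposition preserves determinants and nullities, hence both classes, and it turns right factorizations of $\Phi$ into left factorizations of $\Phi'$. This describes $\mathcal F_R(\Phi)$.

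A matrix $O$ exists because both null spaces have dimension $r$. The map $U\mapsto OU'O'$ is linear and invertible, and it and its inverse preserve idempotency. Since $\Col((OU'O')')=O\,\Col(U)$, it carries the first set of idempotents onto the second. $\quad\Box$

\end{document}
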